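# SHORT CONVERGENCE PROOFS FOR HYBRID CONJUGATE GRADIENT-STEEPEST DESCENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Messerli's general convergence theorem for descent methods with exact line search is proved, in both of its forms, by one application of the mean value theorem. The trial step used is the square root of the decrease that the iteration achieves. His theorem on the Fletcher-Reeves method is reduced to the limit of an arithmetic mean, with no use of second derivatives. An example answers his question of whether continuous differentiability suffices in the general theorem.

## I. INTRODUCTION

A descent method can stall away from the stationary points if its directions turn too quickly toward orthogonality with the gradient. Messerli [1] studied three hybrid algorithms that prevent this by reverting to steepest descent. His theory rests on a general convergence theorem in two forms, which together we take as the main result of his paper. The first form (his Theorem 2) concerns continuously differentiable functions and directions whose cosines with the negative gradient stay away from zero. The second (his Theorem 3) assumes two continuous derivatives and asks only that the squared cosines have an infinite sum along a convergent subsequence. From these he deduces convergence results for the hybrids and for the Fletcher-Reeves method [2].

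The two forms are usually proved separately. The first is obtained from a uniform decrease near each nonstationary point [1,3], from a limit of search directions [4], or by comparison with the Armijo rule [5, Proposition 1.2.1]. The second is a local version of the theorem of Zoutendijk [6] and Wolfe [7]; Messerli credits its form to Ribière and Zoutendijk. Its proofs construct a step with a guaranteed decrease, using either a quadratic upper bound or the Wolfe conditions. See [8, Theorem 3.2] and the recent formalization [9]. A common treatment is possible if one introduces the reverse modulus of continuity of the gradient [10, Section 14.2]. For Fletcher-Reeves, the standard argument adds a growth estimate for the directions and a comparison with the harmonic series [1,6,11,12].

Here no step with a guaranteed decrease is constructed. We start from the decrease that occurred and use its square root as a trial step. These steps are automatically square summable, and one inequality then gives both forms of the theorem (Theorem 1 below). Theorems 4, 5 and 6 of [1] turn out to need no estimate of function values at all. We prove them by averaging gradients, and weaken their hypotheses in doing so. Only elementary calculus is assumed. Remarks 1 and 2 identify the borrowed ideas and compare the proofs with the shortest earlier ones known to us.

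## II. ALGORITHMS: DEFINITIONS AND CONVERGENCE

Throughout, $f:R^n\to R$ is continuously differentiable, $g$ is its gradient, and $g_i=g(x_i)$.

**Basic iteration** Start from any $x_0$. If $g_i=0$, stop. Otherwise select $p_i$ with $\langle g_i,p_i\rangle<0$, and let $x_{i+1}$ minimize $f$ on the ray $\{x_i+\lambda p_i:\lambda\ge0\}$.

As in [1], these minimizers are assumed to exist. Since $f$ initially decreases along the ray, $f(x_{i+1})<f(x_i)$ and the minimizing $\lambda$ is positive. Hence

$$\langle p_i,g_{i+1}\rangle=0. \tag{1}$$

A finite sequence ends at a stationary point, so we consider only infinite sequences. Write

$$u_i=\frac{p_i}{\|p_i\|},\qquad c_i=-\frac{\langle g_i,u_i\rangle}{\|g_i\|}\in(0,1].$$

The three algorithms of [1] follow. Each takes $p_0=-g_0$, and each takes $p_i=-g_i$ whenever its test fails. Propositions 1-3 serve only for the applications; Theorem 1 does not depend on them.

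**Algorithm $A_1(\beta)$**, $0<\beta\le1$. For $i\ge1$ put

$$s_i=g_i-g_{i-1},\qquad r_i=-g_{i-1}+\frac{\langle s_i,g_{i-1}\rangle}{\|s_i\|^2}s_i .$$

Take $p_i=r_i$ if $\|r_i\|^2\ge\beta\|g_i\|^2$. (By (1), $\langle p_{i-1},s_i\rangle>0$, so $s_i\neq0$.)

**Proposition 1** In $A_1(\beta)$, $c_i\ge\beta$ for all $i$.

**Proof:** A steepest descent step has $c_i=1$. The vector $-r_i$ is the orthogonal projection of $g_{i-1}$, and hence also of $g_i$, on $s_i^\perp$. Thus $-\langle g_i,r_i\rangle=\|r_i\|^2$, and when the test is passed, $c_i=\|r_i\|/\|g_i\|\ge\sqrt\beta\ge\beta$. ∎

**Algorithms $A_2(\beta)$ and $A_3(\beta)$**, $0\le\beta\le1$. For $i\ge1$ put

$$q_i=-g_i+\frac{\|g_i\|^2}{\|p_{i-1}\|^2}\,p_{i-1}. \tag{2}$$

In $A_2(\beta)$, choose any positive $\beta_i\in[\beta,1]$, and take $p_i=\beta_iq_i$ if $\beta\|q_i\|\le\|g_i\|$.

In $A_3(\beta)$, put $\beta_i=\|p_{i-1}\|^2/(\|p_{i-1}\|^2+\|g_i\|^2)$, and take $p_i=\beta_iq_i$ if $\beta_i\ge\beta$.

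**Proposition 2** In $A_2(\beta)$ and $A_3(\beta)$, $c_i\ge\beta$ for all $i$.

**Proof:** By (1), the two terms in (2) are orthogonal, so

$$\langle g_i,q_i\rangle=-\|g_i\|^2,\qquad \|q_i\|^2=\|g_i\|^2\left(1+\frac{\|g_i\|^2}{\|p_{i-1}\|^2}\right). \tag{3}$$

When the test is passed, $c_i=\|g_i\|/\|q_i\|$. This is at least $\beta$ in $A_2(\beta)$, and equals $\sqrt{\beta_i}\ge\beta$ in $A_3(\beta)$. At all other steps $c_i=1$. ∎

**Proposition 3** In $A_3(0)$, and in the Fletcher-Reeves method

$$p_0=-g_0,\qquad p_i=-g_i+\frac{\|g_i\|^2}{\|g_{i-1}\|^2}\,p_{i-1},$$

the direction $p_i$ is a negative multiple of $\sum_{j=0}^i g_j/\|g_j\|^2$.

**Proof:** In $A_3(0)$, (3) gives $\|p_i\|^2=\beta_i\|g_i\|^2$, so

$$\frac{p_i}{\|p_i\|^2}=\frac{q_i}{\|g_i\|^2}=\frac{p_{i-1}}{\|p_{i-1}\|^2}-\frac{g_i}{\|g_i\|^2}.$$

In the Fletcher-Reeves method, the vectors $p_i/\|g_i\|^2$ satisfy the same recurrence. In both cases the initial vector is $-g_0/\|g_0\|^2$. ∎

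**The general convergence theorem** The next result applies to any choice of directions in the basic iteration.

**Theorem 1** Suppose that $x_i\to x^*$ along an infinite set $K$ of indices. Then $g(x^*)=0$ under either of the following conditions:

(a) $\inf_{i\in K}c_i>0$;

(b) $\sum_{i\in K}c_i^2=\infty$, and $g$ is Lipschitz in some neighborhood of $x^*$.

**Proof:** The values $f(x_i)$ decrease strictly, and by continuity along $K$ their limit is $f(x^*)$. Hence the positive numbers

$$t_i=\sqrt{f(x_i)-f(x_{i+1})}$$

satisfy $\sum t_i^2=f(x_0)-f(x^*)<\infty$. Since $x_{i+1}$ minimizes $f$ on the ray, the mean value theorem gives a point $y_i$ with $\|y_i-x_i\|\le t_i$ and

$$t_i^2\ \ge\ f(x_i)-f(x_i+t_iu_i)\ =\ -t_i\langle g(y_i),u_i\rangle .$$

Dividing by $t_i$ and using $\|u_i\|=1$, we obtain

$$c_i\|g_i\|=-\langle g_i,u_i\rangle\ \le\ t_i+\|g(y_i)-g(x_i)\|. \tag{4}$$

Along $K$, both $x_i$ and $y_i$ tend to $x^*$, so the right side of (4) tends to zero. If $g$ has Lipschitz constant $L$ near $x^*$, the right side is at most $(1+L)t_i$ for large $i\in K$, and so is square summable over $K$. Since $\|g_i\|\to\|g(x^*)\|$ along $K$, either (a) or (b) forces $g(x^*)=0$. ∎

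**Corollary**

(i) [1, Theorem 2] Suppose that $\|p_i\|\le M\|g_i\|$ and $\langle p_i,g_i\rangle\le-\gamma\|g_i\|^2$ for all $i$, with constants $\gamma,M>0$. Then every accumulation point is stationary.

(ii) [1, Theorem 3] Suppose that $f$ is twice continuously differentiable and $x_i\to x^*$ along $K$. If $\langle g_i,p_i\rangle\le-\gamma_i\|g_i\|\,\|p_i\|$ for $i\in K$, where $\gamma_i>0$ and $\sum_{i\in K}\gamma_i^2=\infty$, then $x^*$ is stationary.

(iii) For $0<\beta\le1$, every accumulation point of a sequence generated by $A_1(\beta)$, $A_2(\beta)$ or $A_3(\beta)$ is stationary.

**Proof:** In (i), $c_i\ge\gamma/M$, and in (iii), $c_i\ge\beta$ by Propositions 1 and 2. Thus (a) applies to both. In (ii), $c_i\ge\gamma_i$ and the Hessian is bounded near $x^*$, so (b) applies. ∎

**Remark 1** The closest technique known to us is the analysis of the Armijo rule in [5], which applies the mean value theorem at a trial step tending to zero. That step comes from backtracking. Pairing a gap $\varepsilon$ in function values with a distance $\sqrt\varepsilon$ is familiar from Ekeland's variational principle [13]. What is added here is the use of that pairing at each iteration, with $\varepsilon$ equal to the achieved decrease.

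The resulting step does not depend on a Lipschitz constant, a modulus of continuity or a lower bound for $\|g_i\|$. Compared with the usual proofs of (b), there is no quadratic bound to derive and optimize, and no Wolfe step to produce. Nor must the step be truncated to stay in the neighborhood where $g$ is Lipschitz, because $t_i\to0$.

For (a) alone, the shortest earlier proof we know extracts a further subsequence on which $u_i$ converges, and passes to the limit in $f(x_{i+1})\le f(x_i+tu_i)$; compare [4]. That proof is of similar length to ours, but it uses compactness of the unit sphere and leaves (b) to a separate argument. The proof above gives both parts, and holds word for word in a real Hilbert space.

**Convergence without restarts** When $\beta=0$, Proposition 2 gives no information. For this case [1] considers sequences that converge as a whole. We need only (1) and the continuity of $g$.

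**Theorem 2** If a sequence generated by $A_3(0)$, or by the Fletcher-Reeves method, converges to $x^*$, then $g(x^*)=0$.

**Proof:** By (1) and Proposition 3,

$$\left\langle \frac1{i+1}\sum_{j=0}^i\frac{g_j}{\|g_j\|^2},\ g_{i+1}\right\rangle=0\qquad\text{for all } i.$$

If $g^*=g(x^*)$ were nonzero, the left side would tend to $\langle g^*/\|g^*\|^2,\,g^*\rangle=1$. ∎

This is Theorem 4 of [1], without its assumption that $f$ is twice continuously differentiable.

**Remark 2** For quadratic functions, the sum in Proposition 3 goes back to Hestenes and Stiefel [14]. Viewing a direction as a convex combination of negative gradients collected near a point is the idea of Wolfe's conjugate subgradient method [15]. Pytlak [16] developed the related shortest residual methods for smooth functions. In view of that literature we claim no priority for the statement of Theorem 2. Its proof replaces the Zoutendijk theorem, the growth estimate and the harmonic series by a single limit. The results of [11,12] make a different assertion, $\liminf\|g_i\|=0$, under stronger assumptions on $f$ but without assuming that the iterates converge. Theorem 2 does not contain them.

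The same proof, with weighted means, applies to $A_2(0)$.

**Theorem 3** If a sequence generated by $A_2(0)$ converges to $x^*$, and $\sum\beta_i=\infty$, then $g(x^*)=0$.

**Proof:** Put $\beta_0=w_0=1$ and $v_0=g_0$. For $i\ge1$ define

$$w_i=\frac{\|v_{i-1}\|\,\|p_{i-1}\|}{\|g_i\|^2},\qquad v_i=v_{i-1}+w_ig_i .$$

If $v_{i-1}$ is a negative multiple of $p_{i-1}$, then $w_i>0$ and (2) gives $v_i=-w_iq_i$. By induction, every $v_i$ is a negative multiple of $p_i$, and so $\langle v_i,g_{i+1}\rangle=0$. In particular, $\|v_i\|$ is nondecreasing. Since $\|p_i\|\ge\beta_i\|g_i\|$ by (3),

$$w_i\ge\beta_{i-1}\,\frac{\|g_0\|\,\|g_{i-1}\|}{\|g_i\|^2}\qquad(i\ge1).$$

Suppose that $g^*=g(x^*)\ne0$. Then $\sum w_i=\infty$, so the weighted means $v_i/(w_0+\dots+w_i)$ of the gradients tend to $g^*$. They are orthogonal to $g_{i+1}$, which also tends to $g^*$. Hence $\|g^*\|^2=0$, a contradiction. ∎

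**Remark 3** Theorem 5 of [1] assumes $\inf\beta_i>0$. Theorem 6 of [1] assumes $\sum\beta_i^2=\infty$, bounded ratios $\beta_i/\beta_{i-1}$, and two continuous derivatives. Since $0<\beta_i\le1$, both are special cases of Theorem 3.

## III. AN EXAMPLE

Remark 3 of [1] asks whether the assumption of second derivatives can be omitted from part (ii) of the Corollary. Theorem 1 weakens it to a local Lipschitz condition on $g$, and Theorems 2 and 3 remove it from the applications made in [1]. For arbitrary directions, however, continuous differentiability is not enough.

**Proposition 4** For the convex, continuously differentiable function

$$f(\xi,\eta)=\xi+\tfrac23|\eta|^{3/2},$$

the basic iteration admits a sequence with $\sum c_i^2=\infty$ that converges to a nonstationary point.

**Proof:** Put $a_i=(i+1)^{-1/2}$ and $\lambda_i=a_i^2+a_{i+1}^2$, and define

$$x_i=\Big(\sum_{j\ge i}\lambda_ja_{j+1},\ (-1)^ia_i^2\Big),\qquad p_i=\big(-a_{i+1},\ (-1)^{i+1}\big).$$

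The series converges because $\lambda_ja_{j+1}\le2(j+1)^{-3/2}$. We have $x_{i+1}=x_i+\lambda_ip_i$ and $g_i=(1,(-1)^ia_i)$. Therefore

$$\langle p_i,g_i\rangle=-(a_i+a_{i+1})<0,\qquad \langle p_i,g_{i+1}\rangle=0 .$$

By convexity, $x_{i+1}$ minimizes $f$ on the ray. Both $\|p_i\|$ and $\|g_i\|$ are at most $\sqrt2$, so $c_i\ge a_i/2$ and $\sum c_i^2=\infty$. Yet $x_i\to(0,0)$, where the gradient is $(1,0)$. ∎

**Remark 4** Thompson [17] gave examples in which descent methods with exact line search converge to a point where the gradient is infinite or discontinuous. His directions come from specific conjugate descent algorithms. In Proposition 4 the directions are chosen freely, and the gradient is continuous everywhere.

## CONCLUSIONS

Theorems 2-6 of [1] follow from two elementary facts. The first is inequality (4), which bounds the slope along a search direction by the square root of the achieved decrease, plus the change in the gradient over that distance. The second is that the means of a sequence with a nonzero limit cannot remain orthogonal to its next term, provided the weights are positive with infinite sum. Smoothness beyond a continuous gradient is needed only in the criterion on squared cosines, where Proposition 4 shows that it cannot simply be dropped.
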